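# Brownian Paths and Label Changes of Spectral Clustering Eigenvectors in a Growing Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nodes of a dense Stochastic Block Model (SBM) arrive one at a time, and spectral clustering is run again after each arrival. We ask how the eigenvector entry of a given node moves, and how often its sign changes. We assume i.i.d. communities and simple positive leading signal eigenvalues. The graph grows from $(1+a)N$ to $(1+b)N$ nodes, where $N\to\infty$ is the size at which the eigenvector becomes informative and $0<a<b$ are fixed. We prove that rescaled entries of the dominant modularity eigenvectors converge to independent Brownian motions with drift. We then prove that the number of sign changes of an entry, divided by $\sqrt N$, converges to an explicit weighted Brownian local time. The weight depends on the edge density, although the Brownian limit does not. For two balanced communities we compute the fraction of nodes that are ever misclassified, and show that a dead band reduces the number of label changes per node to order one.

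**Index Terms**—spectral clustering, modularity matrix, minor process, local time.

## I. INTRODUCTION

Spectral bisection labels each node of a graph by the sign of its entry in the dominant eigenvector of the modularity matrix [11]. When the communities are weak, a positive fraction of these labels is wrong, and many entries lie close to zero. If the graph keeps growing and the eigenvector is recomputed, such entries can cross zero repeatedly. This article determines how often they do so.

The picture at one fixed graph size is well developed. Nadakuditi and Newman [10] located the detectability threshold and described the eigenvector entries as a signal plus Gaussian noise. Kadavankandy and Couillet [8] gave the joint Gaussian law of finitely many entries in the dense SBM that we use here. Lebeau, Chatelain and Couillet [9] proved such a law for signal-plus-noise matrices with rotationally invariant noise.

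Work comparing different sizes concerns overlaps and upper bounds. Attal and Allez [1] computed the overlap between the outlier eigenvectors of a spiked Gaussian matrix and of its minor; our covariance computation is a counterpart of theirs for graphs. Bao et al. [2] found the scale at which edge eigenvectors of Wigner minors decorrelate. Zhang and Zhou [15] bounded the effect of removing one sample on a singular subspace. Peng and Yoshida [12] bounded the sensitivity of Laplacian spectral clustering to edge deletions. To our knowledge, neither the path of an entry nor the number of its sign changes has been determined.

We obtain three results, all strictly above the threshold and for simple signal eigenvalues. First, the Gaussian law of [8] is a one-time marginal of a Brownian motion with drift. Second, the number of sign changes of an entry has an explicit limit law on the scale $\sqrt N$. Third, these limits give error rates and a stabilized labelling rule for two balanced communities.

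Sign changes of random walks and sampled diffusions are classically related to local time [5], [7], and we borrow the use of Tanaka's formula from that literature. Here, however, each step depends on the whole graph, and the crossings are decided at the scale of a single step. We therefore need a description of the eigenvector that is accurate below that scale.

## II. EIGENVECTOR PATHS FOR SBM GRAPHS

### A. Graph Model

Fix $K\ge2$, a probability vector $c\in\mathbb R^K$ with positive entries, a symmetric matrix $M\in\mathbb R^{K\times K}$, and $q_0\in(0,1)$. Put $\sigma^2=q_0(1-q_0)$. The communities $C_1,C_2,\dots$ of the nodes are i.i.d. with law $c$. Given these, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means
$$p_{ij}=q_0\Big(1+\frac{M_{C_iC_j}}{\sqrt n}\Big),$$
and $A_{ii}=0$. The parameter $n$ tends to infinity.

After $k$ arrivals we observe $A_k=(A_{ij})_{i,j\le k}$ and form the modularity matrix
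$$B_k=A_k-\frac{d_kd_k^T}{\mathbf 1^Td_k},\qquad d_k=A_k\mathbf 1 .$$

The signal is described by the $K\times K$ matrix
$$\Theta=\frac{q_0}{\sigma}\,(I-\mathbf 1c^T)\,M\,(\operatorname{diag}(c)-cc^T),$$
which is self-adjoint on $L^2(c)$. We follow the graph from size $k_0=\lceil\tau_0n\rceil$ to size $k_1=\lceil\tau_1n\rceil$ under the following condition.

*Assumption 1:* The $m\ge1$ largest eigenvalues $\theta_1>\dots>\theta_m$ of $\Theta$ are positive and simple, and $\theta_m^{-2}<\tau_0<\tau_1<\infty$.

Let $\varphi_1,\dots,\varphi_m$ be corresponding eigenvectors, orthonormal in $L^2(c)$. They satisfy $c^T\varphi_r=0$. Put $U_{ri}=\varphi_r(C_i)$.

Let $v_r^k$ be the unit eigenvector for the $r$th largest eigenvalue of $B_k$, oriented so that $\sum_iU_{ri}v^k_{ri}\ge0$. With probability tending to one, and up to one global sign, this is the same as aligning each eigenvector with its predecessor (see Section V-C).

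### B. Asymptotic Distribution of the Paths

The threshold size for the $r$th eigenvector is $N_r=n/\theta_r^2$. Define the score of node $i$ by
$$Y_{ri}(k)=\sqrt{s(s+1)k}\;v^k_{ri},\qquad s=\frac{k}{N_r}-1 .$$

*Theorem 1:* Under Assumption 1, for every fixed $\ell$,
$$\big(Y_{ri}(\lceil\tau n\rceil)\big)_{r\le m,\,i\le\ell}\ \Longrightarrow\ \big(\mathcal Y_{ri}(\theta_r^2\tau-1)\big)_{r\le m,\,i\le\ell},\qquad \mathcal Y_{ri}(s)=sU_{ri}+W_{ri}(s).$$
The convergence holds for processes on $[\tau_0,\tau_1]$ in the uniform norm, jointly with $C_1,\dots,C_\ell$. The $W_{ri}$ are independent standard Brownian motions, independent of the communities.

Each eigenvector thus has its own clock, which is linear in the number of nodes and reads zero at its threshold. At $\tau=1$, when this lies in the interval, we recover the Gaussian law of [8], whose parameter $\theta$ is our $\sigma\theta$. The process $sU+W(s)$ is familiar as the observation process of stochastic localization [6], where it is introduced by construction. Here it is produced by the growth of the graph.

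## III. LABEL CHANGES

### A. The Count

Fix $r\le m$ and drop it from the notation. Put $a=\theta^2\tau_0-1$ and $b=\theta^2\tau_1-1$. The number of label changes of node $i\le k_0$ is
$$F_i=\#\big\{k_0\le k<k_1:\ 1_{\{v_i^{k}>0\}}\ne1_{\{v_i^{k+1}>0\}}\big\}.$$

Let $L_i(ds)$ be the local time of $\mathcal Y_i$ at zero, normalized as an occupation density. Take four independent variables: $U$ with the law of $U_1$, a standardized Bernoulli$(q_0)$ variable $\xi$, and standard Gaussians $Z_1,Z_2$. Set
$$\eta_s=\frac{(\sqrt s\,U+Z_1)(\sqrt s\,\xi+Z_2)}{s+1},\qquad \rho(s)=\mathbb E|\eta_s|. \tag{1}$$

### B. Asymptotic Distribution of the Count

*Theorem 2:* Under Assumption 1, jointly with the convergence in Theorem 1,
$$\Big(\frac{F_i}{\sqrt N}\Big)_{i\le\ell}\ \Longrightarrow\ \Big(\int_a^b\rho(s)\,L_i(ds)\Big)_{i\le\ell}.$$
Moreover, in probability,
$$\frac1{k_0\sqrt N}\sum_{i\le k_0}F_i\ \longrightarrow\ \sum_{\nu=1}^Kc_\nu\int_a^b\rho(s)\,\frac{e^{-s\varphi(\nu)^2/2}}{\sqrt{2\pi s}}\,ds .$$

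Almost surely, $L_i([a,b])$ vanishes exactly when $\mathcal Y_i$ has no zero in $[a,b]$. Asymptotically, a node therefore either keeps its label throughout or changes it on the order of $\sqrt N$ times. The total number of changes among the first $k_0$ nodes has order $N^{3/2}$.

The variable $\eta_s/\sqrt N$ describes one step of the score. Its first factor comes from the eigenvector entry of the arriving node. Its second factor combines the direct edge to that node with the indirect effect of all the other new edges. Since $\rho(s)\to2\sigma\,\mathbb E|U|$ as $s\to\infty$, the weight depends on $q_0$. In particular, the count cannot be read off from the Brownian limit alone.

## IV. PRACTICAL APPLICATIONS

In this section $K=2$, $c=(1/2,1/2)$, and Assumption 1 holds with $m=1$. Then $U_i=\pm1$. We write $Q$ for the standard Gaussian tail, so that the limiting error rate of the sign rule at time $s$ is $Q(\sqrt s)$.

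### A. Classification Error Along the Path

*Corollary 1:* Among the first $k_0$ nodes, the fraction misclassified at some size $k\in[k_0,k_1]$ converges in probability. Its limit increases to $2Q(\sqrt a)$ as $b\to\infty$.

*Proof:* Theorem 1 with $\ell=2$ and exchangeability show that the fraction converges to $\mathbb P(\min_{[a,b]}(s+W(s))\le0)$. By time inversion, $W(s)/s$ is a Brownian motion evaluated at $1/s$. The reflection principle gives the claim. ∎

In this limit, being wrong at least once from now on is exactly twice as likely as being wrong now.

Given the limiting path on $[a,s]$, the likelihood ratio between the two communities is $e^{2\mathcal Y(s)}$, by the Cameron–Martin formula. Hence no fixed, almost surely continuous rule applied to a node's own path has a smaller limiting error than the sign of its latest entry. This includes time averages of the score.

### B. Stabilizing the Labels

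Fix $\kappa>0$ and start from the sign labels at size $k_0$. Afterwards, change a label to $+$ only when $Y_i\ge\kappa$, and to $-$ only when $Y_i\le-\kappa$.

*Corollary 2:* Under this rule, the number of label changes of a node converges in distribution to a variable with mean at most $Q(\sqrt a)\coth\kappa$. The limiting error rate at time $s\in[a,b]$ is at most $Q(\sqrt s)+\kappa^2/\sqrt{2\pi s}$.

*Proof:* The count and the current label are almost surely continuous functionals of the path, so we may work with $\mathcal Y$. Its posterior mean $\tanh\mathcal Y(s)$ is a martingale converging to $\pm1$. By optional stopping, the chance of ever reaching $-\kappa$ from $y\ge0$ is $(1-\tanh y)/(1+\tanh\kappa)$.

On $[a,\infty)$, a first change therefore has probability $2Q(\sqrt a)/(1+\tanh\kappa)$. Each further change has conditional probability $e^{-2\kappa}$. The geometric series sums to $Q(\sqrt a)\coth\kappa$.

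The rule differs from the sign rule only when $|\mathcal Y(s)|\le\kappa$. The conditional excess error is then at most $\tanh|\mathcal Y(s)|\le|\mathcal Y(s)|$, and the density of $\mathcal Y(s)$ is at most $(2\pi s)^{-1/2}$. ∎

## V. PROOFS

### A. Notation and Resolvent Estimates

Fix $r$ as before. Put $\epsilon=N^{-1/2}$, $t=k/N$ and $s=s_k=t-1$, and let $\Delta$ denote the increment from $k$ to $k+1$. All estimates are uniform in $k_0\le k\le k_1$ and in the node indices.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every fixed power of $1/N$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le N^\varrho y$ w.o.p. for every fixed $\varrho>0$. For variables bounded by a power of $N$, such bounds pass to moments and conditional moments.

Let $\xi_{ij}=(A_{ij}-p_{ij})/\sigma$, including for $i=j$, and $X_k=(\epsilon\xi_{ij})_{i,j\le k}$. Given the communities, the $\xi_{ij}$ with $i<j$ are independent, bounded and centered, with variance $1+O(\epsilon)$. Let $J$ be the $k\times K$ membership matrix and $\mathbf U=J\varphi=(U_i)_{i\le k}$. Set $\bar B=\epsilon B_k/\sigma$ and
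$$\bar A=\frac{\epsilon A_k}{\sigma}=X_k+\frac1NJ(\gamma\mathbf 1\mathbf 1^T+\bar M)J^T,\qquad \gamma=\frac{q_0\sqrt N}{\sigma},\quad \bar M=\frac{q_0M}{\sigma\theta}.$$

The function $g(z)=g_t(z)=(z-\sqrt{z^2-4t})/(2t)$ satisfies
$$g(t+1)=\frac1t,\qquad g'(t+1)=-\frac1{st}.$$
Choose a fixed $\delta>0$ such that $t+1-4\delta>2\sqrt t$. Take it small enough that, for every eigenvalue $\theta'\ne\theta$ of $\Theta$, the quantity $tg(z)\theta'/\theta$ stays away from $1$ on the disc $\mathcal D=\{|z-t-1|\le2\delta\}$. Let $\Gamma$ be the circle $|z-t-1|=\delta$.

For $z\in\mathcal D$ put $G_k(z)=(z-X_k)^{-1}$, replaced by zero if $\|X_k\|>t+1-3\delta$. Thus $\|G_k\|\le1/\delta$ always.

We use one result from random matrix theory [4, Theorem 2.15 and (2.33)]. Let $H$ be a symmetric $k\times k$ matrix whose upper triangular entries are independent and centered, with variance $1/k$ and with $\sqrt kH_{ij}$ uniformly bounded. Then $\|H\|\le2+O_\prec(k^{-2/3})$. Also, for deterministic unit vectors $x,y$,
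$$x^T(z-H)^{-1}y-g_1(z)\,x^Ty\prec k^{-1/2},$$
simultaneously for $z$ in any fixed compact subset of $\{\operatorname{Re}z>2\}$.

Given the communities, $X_k/\sqrt t$ is w.o.p. within $O(\epsilon)$ of such a matrix in operator norm. Indeed, it suffices to rescale each of the $K^2$ blocks by $1+O(\epsilon)$ and replace the diagonal. So the truncation of $G_k$ is inactive w.o.p., and
$$x^TG_k(z)y-g(z)\,x^Ty\prec\epsilon\,\|x\|\|y\| \tag{2}$$
on $\mathcal D$, for vectors depending only on the communities. By Cauchy's estimate, (2) can be differentiated in $z$ inside $\Gamma$.

For a set $I$ of nodes, let $G^\circ$ be the resolvent with these nodes removed, truncated in the same way. The Schur complement formula gives, w.o.p. and for every $y$,
$$(Gy)_I=G_{II}\big(y_I+X_{II^c}G^\circ y_{I^c}\big),\qquad (Gy)_{I^c}=G^\circ y_{I^c}+G^\circ X_{I^cI}(Gy)_I. \tag{3}$$

Apply this to $G_{k+1}$ with $I=\{k+1\}$, and write $\mathbf x=(\epsilon\xi_{j,k+1})_{j\le k}$. Hoeffding's inequality gives $(G_k\mathbf x)_i\prec\epsilon$ and $J^TG_k\mathbf x\prec1$. With $S=J^TG_kJ/N$, equations (2) and (3) then yield the entrywise bounds
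$$G_kJ\prec1,\qquad \Delta(G_kJ)\prec\epsilon,\qquad S-tg\operatorname{diag}(c)\prec\epsilon,\qquad \Delta S\prec\epsilon^2. \tag{4}$$
Here increments are taken at fixed $z$, and the second bound concerns the first $k$ rows. A polynomially fine net makes (4) simultaneous on $\Gamma$.

### B. Linearizing the Eigenvector

Write $v=v^k$, and define
$$h=h^k=G_k(t+1)\mathbf U,\qquad \hat Y(k)=st\,h,\qquad \tilde Y(k)=t\,(v^T\mathbf U)\,v .$$

*Lemma 1:* W.o.p. $v^T\mathbf U>0$, so that $\tilde Y_i$ has the sign of $v_i$. Moreover,
$$Y_i-\tilde Y_i\prec\epsilon,\qquad \tilde Y_i-\hat Y_i\prec\epsilon,\qquad \Delta(\tilde Y_i-\hat Y_i)\prec\epsilon^2 .$$

The bound on $\tilde Y_i-\hat Y_i$ is as large as one step, so we cannot count sign changes using $\hat Y_i$. The bound on its increment is what we will use instead.

*Proof:* We first locate the eigenvalue by the usual finite rank reduction [3]. Let $P$ project onto $\mathbf 1^\perp$ and put $T=X_k+J\bar MJ^T/N$. W.o.p., $\|T\|=O(1)$ and $\mathbf 1^T\bar A\mathbf 1\asymp N^{3/2}$. Since $\bar B\mathbf 1=0$,
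$$\bar B=PTP-\frac{PT\mathbf 1\mathbf 1^TTP}{\mathbf 1^T\bar A\mathbf 1}=PTP+O(\epsilon).$$

For real $z\in\mathcal D$, the resolvent of $PX_kP$ on $\mathbf 1^\perp$ is $G-G\mathbf 1\mathbf 1^TG/(\mathbf 1^TG\mathbf 1)$, and it is positive definite there. By Sylvester's law of inertia, the number of eigenvalues of $PTP$ above $z$ equals the number of eigenvalues above $1$ of
$$\bar M\Big(S-\frac{S\mathbf 1\mathbf 1^TS}{\mathbf 1^TS\mathbf 1}\Big)=tg(z)\,\bar M(\operatorname{diag}(c)-cc^T)+O_\prec(\epsilon).$$
The matrix $\bar M(\operatorname{diag}(c)-cc^T)$ has the spectrum of $\Theta/\theta$. Evaluate the count at $z=t+1\pm\delta/2$ and $z=t+1\pm2\delta$. It follows that, w.o.p., the $r$th eigenvalue of $\bar B$ is within $2\delta/3$ of $t+1$, and all the others are at distance at least $3\delta/2$. Hence
$$(v^T\mathbf U)\,v=\frac1{2\pi\mathrm i}\oint_\Gamma(z-\bar B)^{-1}\mathbf U\,dz, \tag{5}$$
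and the same circle can be used at size $k+1$.

Next we compute the integrand exactly. Put $\bar U=\mathbf 1^T\mathbf U/k$ and $\mu=1/(\gamma+z/t)$. Consider the linear system for $(w,\alpha)\in\mathbb C^K\times\mathbb C$ given by
$$w-\bar MSw-\alpha\mathbf 1=\varphi,\qquad \mathbf 1^TSw=\mu(\alpha+\bar U). \tag{6}$$
Given a solution, set $e=\bar U/z-\mathbf 1^TSw/t$ and $y=GJw+e\mathbf 1$. Using $X_kG=zG-I$, we find
$$zy-\bar AGJw=J(w-\bar MSw-\alpha\mathbf 1)=\mathbf U,\qquad z\mathbf 1^Ty=\mathbf 1^T\mathbf U .$$
These identities imply $\mathbf 1^T\bar AGJw=0$, and so $\bar By=\bar AGJw$. Thus $y=(z-\bar B)^{-1}\mathbf U$.

Apart from $z$ and $t$, system (6) depends only on
$$\Xi=(S-tg\operatorname{diag}(c),\ \bar U,\ \mu).$$
By (4) and Hoeffding's inequality, $\Xi\prec\epsilon$ and $\Delta\Xi\prec\epsilon^2$. At $\Xi=0$, the system reduces to $c^Tw=0$ and $(I-tg\Theta/\theta)w=\varphi$, with $\alpha$ determined by $w$. It is uniformly nonsingular near $\Gamma$, and its solution is $w_0=\varphi/(1-tg)$, with $e=0$.

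The solution is smooth in $(t,\Xi)$. Therefore $w-w_0$ and $e$ are $O_\prec(\epsilon)$, and their increments are $O_\prec(\epsilon^2)$. By (4), the same two bounds hold for each entry of
$$y-\frac{G\mathbf U}{1-tg}=GJ(w-w_0)+e\mathbf 1 .$$
The residue of $G\mathbf U/(1-tg)$ at $t+1$ is $sh$. Substitution in (5) proves both bounds on $\tilde Y-\hat Y$.

Finally, by (2),
$$(v^T\mathbf U)^2=\frac{\mathbf U^T\tilde Y}{t}=\frac{ks}{t}\big(1+O_\prec(\epsilon)\big).$$
Thus $\tilde Y=(1+O_\prec(\epsilon))Y$, and $h_i\prec1$ completes the proof. ∎

### C. The Effect of One Arrival

Let $\mathcal F_k$ be generated by $A_k$ and $C_1,\dots,C_k$. For a node $i\le k$, put
$$\zeta_k=\Delta\tilde Y_i(k)/\epsilon,\qquad \beta_k=\mathbb E[\Delta\hat Y_i(k)\mid\mathcal F_k].$$

*Lemma 2:* (a) We have $\zeta_k\prec1$. W.o.p., the law of $\zeta_k$ given $\mathcal F_k$ has fourth moment at most $C$, and is within Kolmogorov distance $o(1)$ of the law of $\eta_s$. (b) We have $\mathbb E\beta_k^2\le C\epsilon^4$.

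*Proof:* Let $G=G_k(t+1)$, $G^+=G_k(t+1+\epsilon^2)$ and $h^+=h^{k+1}_{k+1}$. By (2) and (3), w.o.p. and on the first $k$ coordinates,
$$\Delta h=(G^+-G)\mathbf U+h^+G^+\mathbf x,\qquad h^+=\frac{U_{k+1}+\mathbf x^TG^+\mathbf U}{t}+O_\prec(\epsilon). \tag{7}$$

(a) The derivative of (2) gives $((G^+-G)\mathbf U)_i\prec\epsilon^2$. Since $\|G^+-G\|\le C\epsilon^2$, Hoeffding's inequality lets us replace $G^+$ by $G$ in the other terms. With Lemma 1, we obtain
$$\zeta_k=s\Big(U_{k+1}+\epsilon\sum_jh_j\xi_{j,k+1}\Big)\Big(G_{ii}\xi_{i,k+1}+\sum_{j\ne i}G_{ij}\xi_{j,k+1}\Big)+O_\prec(\epsilon).$$
Both factors are conditionally sub-Gaussian with bounded constants, because $\|G\|\le1/\delta$. This proves the size and moment bounds.

Equation (2) and its derivative give, up to errors $O_\prec(\epsilon)$,
$$G_{ii}=\frac1t,\qquad \sum_{j\ne i}G_{ij}^2=\frac1{st}-\frac1{t^2}=\frac1{st^2},\qquad \epsilon^2\|h\|^2=\frac1s,\qquad \epsilon\sum_{j\ne i}G_{ij}h_j=0 .$$
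They also give $\epsilon h_j\prec\epsilon$ for all $j$, and $G_{ij}\prec\epsilon$ for $j\ne i$.

Take any sequence of realizations of $\mathcal F_k$ for which all these errors are at most $N^{-1/4}$ and $s_k$ converges. Conditionally on $C_{k+1}$, Lindeberg's theorem makes the two sums over $j\ne i$ converge to independent Gaussians. They are independent of $\xi_{i,k+1}$. The limit law of the product is therefore that of
$$\frac st\Big(U+\frac{Z_1}{\sqrt s}\Big)\Big(\xi+\frac{Z_2}{\sqrt s}\Big)=\eta_s .$$
This law has no atoms and is weakly continuous in $s$. Compactness gives the uniform bound on the Kolmogorov distance.

(b) The vector $(G^+-G)\mathbf U$ has norm at most $C\epsilon$. Given $\mathcal F_k$, the variables $\xi_{j,k+1}$ are orthogonal in $L^2$ with bounded variances. Bessel's inequality gives
$$\big\|\mathbb E[h^+\mathbf x\mid\mathcal F_k]\big\|^2\le C\epsilon^2\,\mathbb E[(h^+)^2\mid\mathcal F_k].$$
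The nodes are exchangeable and $\|h^{k+1}\|^2\le CN$, so each entry of $h^{k+1}$ has bounded second moment. By (7), $\mathbb E\|\mathbb E[\Delta h\mid\mathcal F_k]\|^2\le C\epsilon^2$.

Exchangeability of the first $k$ nodes divides this bound equally among the $k$ coordinates. Since $\Delta(st)=O(\epsilon^2)$, (b) follows. ∎

Part (a) gives $\sum_{i\le k}\tilde Y_i(k)\tilde Y_i(k+1)=\|\tilde Y(k)\|^2+O_\prec(\sqrt N)>0$ w.o.p. This proves the remark on orientation in Section II-A.

By Lemmas 1 and 2, $\hat Y_i$ is its initial value plus $\sum\beta_k$ plus a martingale. The martingale increments have conditional fourth moments $O(\epsilon^4)$ w.o.p. Orthogonality of these increments and the Cauchy–Schwarz inequality give, for adapted $H_k$ with $|H_k|\le1$,
$$\Big\|\sum_kH_k\Delta\hat Y_i\Big\|_{L^2}\le C,\qquad \mathbb E\Big|\sum_kH_k\Delta\hat Y_i\Big|\le C\Big(\epsilon^2\sum_k\mathbb EH_k^2\Big)^{1/2}+o(1). \tag{8}$$

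### D. Proof of Theorem 1

By Lemma 1 it suffices to treat $\hat Y$. Over $p$ steps, its martingale part has an increment with fourth moment $O((p\epsilon^2)^2)$, by Burkholder's inequality. Its drift changes by at most $(p\epsilon^2)^{1/2}(\epsilon^{-2}\sum_k\beta_k^2)^{1/2}$, and the last factor is bounded in $L^2$. The interpolated paths are therefore tight.

For the finite-dimensional laws, apply (3) with $I=\{1,\dots,\ell\}$, and put $h^\circ=G^\circ(t+1)\mathbf U_{I^c}$. For $i\in I$,
$$h_i=\frac1t\Big(U_i+\epsilon\sum_{\ell<j\le k}\xi_{ij}h_j^\circ\Big)+O_\prec(\epsilon),\qquad \|h_{I^c}-h^\circ\|\prec1. \tag{9}$$
In particular $h_j^\circ\prec1$. Given all the communities and the graph outside $I$, the rows $(\xi_{ij})_{j>\ell}$, $i\in I$, are independent. By Lindeberg's theorem, it remains to compute the conditional covariances of the sums in (9).

Take two pairs $(r,k)$ and $(r',k')$ with $k\le k'$, and use primes for the second. Let
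$$R=\epsilon\epsilon'\sum_{j\le k}h_jh_j',$$
and define $R^\circ$ in the same way from $h^\circ$ and $h'^\circ$. Both are bounded, and $R-R^\circ\prec\epsilon$. The conditional covariance in question is $R^\circ+O(\epsilon)$. Set
$$\lambda=\frac{k\epsilon\epsilon'}{tt'}=\frac{\sqrt{N_rN_{r'}}}{k'},\qquad R_*=\frac{\lambda}{1-\lambda}\,1_{\{r=r'\}}.$$
Assumption 1 keeps $\lambda$ below a constant smaller than $1$.

Now use exchangeability, (9), and the independence of $C_1$ from $R^\circ$:
$$\begin{aligned}\mathbb E[R(R-R_*)]&=k\epsilon\epsilon'\,\mathbb E[h_1h_1'(R^\circ-R_*)]+o(1)\\&=\lambda\,\mathbb E[(1_{\{r=r'\}}+R)(R-R_*)]+o(1).\end{aligned}$$
Rearranging gives $(1-\lambda)\,\mathbb E(R-R_*)^2=o(1)$.

For $r\ne r'$ the limiting covariance is zero. For $r=r'$ we have $R_*=1/s'$. Hence $\hat Y_i(k)$ and $\hat Y_i(k')$ have limiting conditional means $sU_i$ and $s'U_i$, and covariance $ss'R_*=s$. These are the claimed Brownian laws. ∎

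We record one more consequence of (9). Since $\epsilon^2\|h^\circ\|^2=1/s+O_\prec(\epsilon)$ and $h^\circ_j\prec1$, the Berry–Esseen inequality gives
$$\sup_{u\in\mathbb R}\ \mathbb P\big(|\tilde Y_i(k)-u|\le2N^{-1/16}\big)\le CN^{-1/16}. \tag{10}$$

### E. Proof of Theorem 2

Fix $i$ and put $\chi_k=\tilde Y_i(k)/\epsilon$, so that $\Delta\chi_k=\zeta_k$. Sums over $k$ run over $k_0\le k<k_1$. We study the occupation measure at the scale of one step,
$$\Lambda_n=\epsilon\sum_k\delta_{(s_k,\chi_k)}\qquad\text{on }[a,b]\times\mathbb R,$$
and show that it converges to $L_i(ds)\,dx$.

For $f\in C_c^\infty(\mathbb R)$, let $\Phi(x)=\frac12\int|x-u|f(u)\,du$ and
$$D(x,\zeta)=\Phi(x+\zeta)-\Phi(x)-\Phi'(x)\zeta=\int_0^\zeta(\zeta-u)f(x+u)\,du .$$
The function $\Phi'$ is bounded, and equals $\pm\frac12\int f$ on the two sides of the support of $f$. Telescoping gives
$$\epsilon\sum_kD(\chi_k,\zeta_k)=\epsilon\Phi(\chi_{k_1})-\epsilon\Phi(\chi_{k_0})-\sum_k\Phi'(\chi_k)\,\Delta\tilde Y_i(k). \tag{11}$$

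*Step 1: two replacements.* We make two replacements in (11). Each has an error tending to zero in $L^2$, uniformly over the translates $f(\cdot-y)$ of a fixed $f$.

First, replace $\Delta\tilde Y_i$ by $\Delta\hat Y_i$. Divide time into blocks of $\lceil N^{3/4}\rceil$ steps. Call a block *good* if $\tilde Y_i$ starts at distance more than $2N^{-1/16}$ from $\epsilon y$ and oscillates by at most $N^{-1/16}$ on it. By Doob's inequality and Lemmas 1 and 2, the oscillation has $L^2$ norm $O(N^{-1/8})$. With (10), each block is bad with probability $O(N^{-1/16})$.

On a good block, $\Phi'(\chi_k)$ is constant, so the error telescopes to $O_\prec(\epsilon)$. The good blocks contribute $O_\prec(N^{-1/4})$ in total. On a bad block, each step contributes $O_\prec(\epsilon^2)$, by Lemma 1. There are $O(\epsilon^{-2})$ steps, and the fraction of bad blocks has $L^2$ norm $O(N^{-1/32})$. This justifies the first replacement.

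Second, replace $D(\chi_k,\zeta_k)$ by $\bar D_k=\mathbb E[D(\chi_k,\zeta_k)\mid\mathcal F_k]$. We have $|D(x,\zeta)|\le C|\zeta|\,1_{\{|x-y|\le C+|\zeta|\}}$. Lemma 2(a) therefore gives, w.o.p.,
$$\mathbb E\big[|D|+D^2\mid\mathcal F_k\big]\le C(1+|\chi_k-y|)^{-2}. \tag{12}$$
The error is a martingale with variance at most $C\epsilon^2\sum_k\mathbb E(1+|\chi_k-y|)^{-2}+o(1)$. This tends to zero by (10).

*Step 2: a uniform bound.* Choose $f\ge0$ with $f\ge1$ on $[-1,2]$, and translate it by $y$. Then $D\ge0$, and $D(x,\zeta)\ge\frac12\min(\zeta^2,1)$ for $x\in[y,y+1]$. By Lemma 2(a), w.o.p. $\bar D_k$ is bounded below by a positive constant whenever $\chi_k\in[y,y+1]$.

The right side of (11) is bounded in $L^2$, by Step 1, (8), and the Lipschitz property of $\Phi$. Hence
$$\sup_y\ \mathbb E\big[\Lambda_n([a,b]\times[y,y+1])^2\big]\le C. \tag{13}$$

The measures $\Lambda_n$ are thus tight in the vague topology. Pass to a subsequence along which the scores and these measures converge jointly for all $i\le\ell$. Write $\Lambda$ for the limit at node $i$. By (13), test functions bounded by $C(1+|x|)^{-2}$ have uniformly negligible tails.

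*Step 3: an equation for $\Lambda$.* Define
$$\mathcal K_s(u)=\begin{cases}\mathbb E(\eta_s-u)_+,&u\ge0,\\ \mathbb E(u-\eta_s)_+,&u<0.\end{cases}$$
Then $\mathbb ED(x,\eta_s)=\int f(x+u)\mathcal K_s(u)\,du$. The function $D$ is Lipschitz in $\zeta$. So by Lemma 2(a), w.o.p. $\bar D_k$ differs by $o(1)$ from this expression evaluated at $(s_k,\chi_k)$. With (12) and (13), the left side of (11) converges to the integral of this expression against $\Lambda$.

On the right side, $\epsilon\Phi(\chi_k)=\frac12(\int f)\,|\tilde Y_i(k)|+O(\epsilon)$. Fix a finite time grid. Replace $\Phi'(\chi_k)$ by $\frac12(\int f)$ times the sign of the score at the preceding grid point. By (8) and Theorem 1, the error vanishes in $L^1$ if we first let $n\to\infty$ and then refine the grid.

The resulting Riemann sums converge jointly with the path. As the grid is refined, their limits converge to $\frac12(\int f)\int\operatorname{sgn}(\mathcal Y_i)\,d\mathcal Y_i$. By Tanaka's formula [13, Ch. VI], the right side of (11) converges to $\frac12(\int f)\,L_i([a,b])$.

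The same argument applies on every subinterval whose interior endpoints almost surely carry no mass of $\Lambda$. This excludes only countably many endpoints. Consequently, as measures in $s$,
$$\int_{x\in\mathbb R}\Big(\int f(x+u)\mathcal K_s(u)\,du\Big)\Lambda(ds,dx)=\frac12\Big(\int f\Big)L_i(ds). \tag{14}$$
Almost surely this holds for a countable dense family of $f$, including the integer translates of the function in Step 2.

*Step 4: solving the equation.* Those translates give $\Lambda(ds\times[y,y+1])\le CL_i(ds)$ for all integers $y$. We can therefore write $\Lambda=L_i(ds)\Lambda_s(dx)$, where $\Lambda_s$ has uniformly bounded mass on unit intervals. By (14), for $L_i$-almost every $s$,
$$\Lambda_s*\mathcal K_s=\tfrac12 .$$

The variable $\eta_s$ has mean zero, variance one and a density. Thus $\int\mathcal K_s=\frac12$, and
$$\int e^{\mathrm i\omega u}\mathcal K_s(u)\,du=\frac{1-\mathbb Ee^{\mathrm i\omega\eta_s}}{\omega^2}\ne0\qquad(\omega\ne0).$$
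Wiener's theorem [14, Ch. 9] states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$.

For $\psi\in C_c^\infty$, the function $(\Lambda_s-dx)*\psi$ is bounded, and its convolution with $\mathcal K_s$ vanishes. It is therefore zero. Hence $\Lambda_s=dx$, and every subsequential limit equals $L_i(ds)\,dx$.

*Step 5: counting the changes.* Let
$$\phi_s(x)=\mathbb P\big(1_{\{x+\eta_s>0\}}\ne1_{\{x>0\}}\big).$$
This function is jointly continuous away from $x=0$, and $\int\phi_s(x)\,dx=\mathbb E|\eta_s|=\rho(s)$.

By Lemmas 1 and 2(a), w.o.p. the conditional probability of a label change at step $k$ is $\phi_{s_k}(\chi_k)+o(1)$, and it is at most $C(1+|\chi_k|)^{-2}$. As in Step 1, we may replace the indicators in $\epsilon F_i$ by their conditional probabilities, with an error tending to zero in $L^2$. By (13) and Step 4,
$$\epsilon F_i=\int\phi_s(x)\,\Lambda_n(ds,dx)+o_{\mathbb P}(1)\ \Longrightarrow\ \int_a^b\rho(s)\,L_i(ds),$$
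jointly for $i\le\ell$. This is the first assertion.

Equation (13) and Minkowski's inequality also show that $\epsilon F_i$ is bounded in $L^2$. The variables $F_1,\dots,F_{k_0}$ are exchangeable, and the limits for two nodes are independent. After truncation at any fixed level, the average of the $\epsilon F_i$ therefore has variance tending to zero. The $L^2$ bound removes the truncation.

The average thus converges to $\int_a^b\rho(s)\,\mathbb EL_i(ds)$. Finally, $\mathbb EL_i(ds)/ds$ is the density of $\mathcal Y_i(s)$ at zero, which gives the stated formula. ∎

## VI. CONCLUSIONS

In a growing dense SBM, strictly above the threshold and for simple signal eigenvalues, the rescaled entries of the dominant modularity eigenvectors follow Brownian motions with drift. Their sign changes are counted by Brownian local time, with a weight that retains the law of an individual edge.

The proofs require an isolated eigenvalue, so they do not cover the critical window, the subcritical phase, or repeated signal eigenvalues. Below the threshold, the spacing of edge eigenvalues suggests on the order of $N^{2/3}$ label changes per node, but we have not proved this. It would also be natural to study the same questions for kernel spectral clustering, where both samples and features can arrive over time.
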